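\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\alg}{\texttt{ProxyRank}}

\title{Online Learning to Rank under Arbitrary Browsing Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing algorithms that learn to rank without knowing the click model sort the items by attractiveness. They need monotonicity assumptions on how users browse, and the sorted list can be far from optimal even in standard click models. We show that the optimal list can be learned without these assumptions. Our users read the list in any adaptive and randomized order, stop by any rule, and click on the attractive items that they read. Items attract independently, and the learner does not observe which ones were read. For $K$ positions, $L$ items and $T$ steps, our algorithm \alg{} loses $\tilde O(\sqrt{K^3 L T} + \mathrm{poly}(K)\sqrt{2^K T})$ clicks against the best list. We prove a lower bound of $\Omega(\sqrt{K^3 L T} + \sqrt{2^K T / K})$. Thus the price of knowing nothing about browsing is additive, does not depend on the number of items, and is $\sqrt{2^K T}$ up to logarithms and a polynomial in $K$. When the click model lies in a known linear family, the dimension of that family replaces $2^K$. We also show that none of our three modeling restrictions can be dropped.
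\end{abstract}

\section{Introduction}
\label{sec:introduction}

In online learning to rank, an agent repeatedly shows $K$ out of $L$ items to a user and learns from the clicks. A missing click is ambiguous, since the item may be unattractive or the user may not have read it. A \emph{click model} resolves the ambiguity by specifying how users browse \citep{chuklin15}. No single model fits all users, and an algorithm that trusts a wrong one can have linear regret.

\citet{zoghi17} therefore asked for one algorithm that maximizes clicks in many models. They noted that the standard independence assumptions are not enough for this, added four assumptions on examination, and showed that \texttt{BatchRank} learns the optimal list under them. Later algorithms have lower regret and weaker assumptions \citep{lattimore18,li19,gauthier22}. All of them are sorting algorithms, and their benchmark is the list of the $K$ most attractive items in decreasing order. But this list need not maximize clicks. In the dependent-click model, for instance, it can be suboptimal by a factor of $K - 1$. So the question of \citet{zoghi17} has been answered only when the form of the optimal list is known in advance.

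We answer it for arbitrary browsing. We require only that items attract the user independently, that an item affects the user only by being attractive or not, and that it does so only if she reads it. To our knowledge, the best earlier guarantee in this generality comes from treating every list as an arm, and is of order $\sqrt{L^K T}$. Our contributions are the following.

\begin{itemize}
\item We define \emph{browsing bandits}. They include the position-based, cascade, dependent-click and user browsing models, users who read out of order, and all mixtures of these. The reward can be the number of clicks or another observed measure of satisfaction.
\item We design \alg, which loses $\tilde O(\sqrt{K^3 L T} + K^8 \sqrt{2^K T})$ clicks against the best list in every browsing bandit (Theorem~\ref{thm:upper}). Its main idea is to represent the $L$ items by $\tilde O(K^2)$ randomized \emph{proxies}, which are trained by whatever clicks they receive.
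\item We prove that the first term is optimal up to logarithmic factors, and the second up to logarithms and a polynomial in $K$ (Theorem~\ref{thm:lower}).
\item We prove that without any one of our three restrictions, the regret is linear for $\binom{L}{K - 1} / (2 K)$ steps (Theorem~\ref{thm:necessity}). The same happens when only the last assumption of \citet{zoghi17} is removed from their model.
\end{itemize}

Throughout, $[n] = \{1, \dots, n\}$ and $L > K \geq 2$. Logarithms are natural, and $\tilde O$ hides powers of $\log(L T)$.

\section{Background}
\label{sec:background}

A \emph{list} $\cR = (d_1, \dots, d_K)$ consists of distinct items from $[L]$. Item $d$ is \emph{attractive} with probability $\alpha(d)$. In the analysis we label the items so that $\alpha(1) \geq \dots \geq \alpha(L)$, and call $(1, \dots, K)$ the \emph{sorted list}. An item is clicked if and only if it is attractive and its position is \emph{examined}.

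\subsection{Models Where Sorting Is Optimal}

In the \emph{position-based model} \citep{richardson07}, each position is examined with a fixed probability. In the \emph{cascade model} \citep{craswell08}, the user reads from the top and leaves after her first click. The sorted list is optimal in the second model, and also in the first when higher positions are examined more often.

\subsection{Models Where Sorting Fails}

In the \emph{dependent-click model} \citep{guo09}, the user reads from the top, and after a click she leaves with a probability that depends on its position. In the \emph{user browsing model} \citep{dupret08}, the probability of examining a position depends on that position and on the position of the last click.

Consider a dependent-click user who leaves after a click on position $1$ and never otherwise. Let $K$ items have attraction probability one, and let the others have zero. The sorted list receives one click. A list that starts with an unattractive item receives up to $K - 1$. For $K \geq 3$, any algorithm that converges to the sorted list has linear regret in this problem.

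\section{Online Learning to Rank under Arbitrary Browsing}
\label{sec:model}

\subsection{Browsing Bandit}

A \emph{pattern} $a \in \{0, 1\}^K$ records which positions hold attractive items. A \emph{user} is a pair of maps $(X, Y)$ on patterns, where $X(a) \subseteq [K]$ is the set of positions that she examines and $Y(a) \in [0, 1]$ is the reward of her session. A \emph{browsing bandit} is given by $\alpha \in [0, 1]^L$ and a \emph{population}, which is any distribution over users. Both are unknown.

At time $t$, the agent chooses a list $(d^t_1, \dots, d^t_K)$. Attraction indicators $A_t \in \{0, 1\}^L$ and a user $(X_t, Y_t)$ are drawn independently of each other, of the list and of the past. The pattern is $a_t(k) = A_t(d^t_k)$. The agent observes the reward $Y_t(a_t)$ and the clicks
\begin{align*}
  c_t(k) = a_t(k) \, \I{k \in X_t(a_t)}\,, \qquad k \in [K]\,.
\end{align*}
It does not observe $X_t(a_t)$. By definition, users respond to patterns and not to the identities of items. Our other two restrictions are as follows.

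\begin{assumption}[Independent attraction]
\label{ass:independence}
The indicators $A_t(d)$, $d \in [L]$, are independent with means $\alpha(d)$.
\end{assumption}

\begin{assumption}[Unexamined items have no effect]
\label{ass:unexamined}
For every user, if patterns $a$ and $a'$ agree on $X(a)$, then $X(a') = X(a)$ and $Y(a') = Y(a)$.
\end{assumption}

For $x \in [0, 1]^K$, draw a user and a pattern $a$ whose entries are independent with means $x_k$. Let
\begin{align*}
  F(x) = \E[Y(a)]\,, \qquad \chi_k(x) = P(k \in X(a))\,, \qquad f_k(x) = P(k \in X(a), \ a(k) = 1)
\end{align*}
be the expected reward, the examination probability and the click probability. These are multilinear polynomials. We also write $f_0 = F$. With $F^\ast = \max_\cR F(\alpha(d_1), \dots, \alpha(d_K))$, the \emph{regret} is
\begin{align*}
  R(T) = T F^\ast - \E \sum_{t = 1}^T Y_t(a_t)\,.
\end{align*}
To maximize clicks, we let $Y$ be the number of clicks divided by $K$. The \emph{regret in clicks} is then $R_c(T) = K R(T)$.

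\subsection{Examples}

Take any procedure that repeatedly picks a position to read, or stops, based on private coins and on what it has read so far. Once the coins are fixed, it is a decision tree on $a$ and satisfies Assumption~\ref{ass:unexamined}. So all four models in Section~\ref{sec:background} are browsing bandits, with any parameters. So are users who skip ahead and return, scan a grid, look for a given number of good items, or grow more patient with each click. A mixture of populations is again a population.

\subsection{Prior Knowledge}
\label{sec:dimension}

The agent can be given homogeneous multilinear polynomials $\phi_1 = 1, \phi_2, \dots, \phi_D$ whose span contains $f_0, \dots, f_K$. We call $D$ the \emph{dimension}. This is not a restriction, because \emph{the $D = 2^K$ multilinear monomials work for every browsing bandit}.

Prior knowledge reduces $D$. Let the objective be clicks. If $\chi_k$ is a symmetric function of $x_1, \dots, x_{k - 1}$, which corresponds to the order-independence assumption of \citet{zoghi17}, then products of $x_k$ with elementary symmetric polynomials give $D = 1 + K (K + 1) / 2$. If the population is an unknown mixture of $J$ known ones, then the homogeneous parts of their click probabilities give $D \leq 1 + J K^2$.

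\section{Algorithm \alg}
\label{sec:algorithm}

\alg{} (Algorithm~\ref{alg:main}) separates learning about items from learning about users. It splits the items into random groups. Each group has one proxy for its most attractive item and one for its least attractive item. A linear bandit algorithm then arranges the proxies. It receives a bonus for clicks on inaccurate proxies, and the same clicks make these proxies more accurate. The horizon $T$ is known, and we set
\begin{align*}
  \Lambda = \lceil 4 \log(L T) \rceil\,, \qquad M = \min\{L, K^2\}\,, \qquad
  T_0 = \lceil \Lambda \sqrt{K L T} \rceil\,, \qquad n = \lceil \sqrt{T} \rceil\,.
\end{align*}

\begin{algorithm}[t]
\caption{\alg{} (stops after $T$ steps)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw $\Lambda$ partitions and initialize their proxies by the warm-up
\STATE // Start of an epoch \label{line:epoch}
\STATE Calibrate, compute features \eqref{eq:features}, and let $\cA_0$ be the set of all proxy lists
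\FOR{$h = 0, 1, \dots$}
  \STATE Compute an optimal design $\pi_h$ on $\cA_h$
  \FOR{$N_h$ main steps}
    \STATE Display $V_t \sim \pi_h$, record $z_t$, and add the clicks to the stages of the clicked proxies
    \IF{some stages are complete}
      \STATE Update their proxies by \eqref{eq:update} and go to line \ref{line:epoch}
    \ENDIF
  \ENDFOR
  \STATE Compute $\cA_{h + 1}$ by \eqref{eq:elimination}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Proxies.} We draw $\Lambda$ independent and uniformly random partitions of $[L]$ into $M$ \emph{groups} whose sizes differ by at most one. A \emph{proxy} $v$ consists of a partition, one of its groups $G_v$, and a sign. Its \emph{target} $d_v$ is $\min G_v$ if the sign is positive, and $\max G_v$ otherwise. The target is unknown to the agent. The proxy maintains a set of candidates $B_v \subseteq G_v$ and a \emph{radius} $\rho_v \in [0, 1]$.

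A \emph{proxy list} $V = (v_1, \dots, v_K)$ consists of proxies of distinct groups in one partition. To display it, we draw the item at position $k$ uniformly from $B_{v_k}$, independently over $k$. The pattern then has independent entries with means $x(V) = (x_{v_1}, \dots, x_{v_K})$, where $x_v$ is the average of $\alpha$ over $B_v$.

\paragraph{Warm-up.} In each of the first $T_0$ steps, we choose a partition, an ordered $K$-tuple of its groups, and an item from each of these groups, all uniformly at random. Let $n_j(d)$ be the number of clicks on $d$ in the steps that use partition $j$. A positive proxy of partition $j$ starts with
\begin{align*}
  B_v = \Big\{d \in G_v : \sqrt{n_j(d)} \geq \max_{d' \in G_v} \sqrt{n_j(d')} - 2 \sqrt{\Lambda}\Big\}\,.
\end{align*}
A negative proxy starts with $B_v = G_v$. All radii start at $1$.

\paragraph{Stages.} Each proxy is trained in \emph{stages}. A stage of $v$ is complete when $v$ has received $N = 1024 |B_v| \Lambda / \rho_v^2$ clicks in it. Only clicks in the \emph{main steps} of Algorithm~\ref{alg:main} are counted. Let $N(d)$ of these clicks be on item $d$, and let $\hat w(d) = \sqrt{|B_v| N(d) / N}$. Let $\hat w^\circ$ be the maximum of $\hat w$ over $B_v$ if $v$ is positive, and the minimum otherwise. We update
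\begin{align}
  B_v \gets \{d \in B_v : |\hat w(d) - \hat w^\circ| \leq \rho_v / 16\}\,, \qquad \text{and then} \quad
  \rho_v \gets \rho_v / 2 \ \text{ if } \hat w^\circ \geq 1 / 2\,.
  \label{eq:update}
\end{align}
After its $\Lambda$-th update, the proxy sets $\rho_v = 0$ and has no more stages.

Any update starts a new \emph{epoch}. Within an epoch, all $x_v$ and $\rho_v$ are constant. In a main step that displays $V_t = V$, the \emph{bonus} is $b_t = \sum_k \rho_{v_k} c_t(k)$ and the \emph{payoff} is $z_t = Y_t(a_t) + b_t \in [0, K + 1]$. With the convention $\rho_{v_0} = 1$, the mean payoff is
\begin{align*}
  H(V) = \sum_{k = 0}^K \rho_{v_k} f_k(x(V))\,.
\end{align*}

\paragraph{Calibration.} An epoch begins by estimating the $x_v$ in each partition up to a common factor. For each pair of distinct proxies $u, v$ of the partition, fix $K - 1$ proxies of distinct groups other than $G_u$ and $G_v$. They exist because $M \geq K + 1$. We display them $n$ times with $u$ and $n$ times with $v$, each time in a fresh uniformly random order. Let $\hat c_{uv}$ and $\hat c_{vu}$ be the click frequencies of $u$ and $v$, respectively. We choose $\hat x \in [0, 1]^{2 M}$ with largest entry $1$ that minimizes
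\begin{align}
  \max_{u \neq v} |\hat x_u \hat c_{vu} - \hat x_v \hat c_{uv}|\,.
  \label{eq:calibration}
\end{align}
The \emph{feature vector} $\psi(V)$ has one block per partition, and is zero outside the block of the partition of $V$. The entries of that block are
\begin{align}
  \rho_{v_k} \phi_i(\hat x(V)) \qquad \text{and} \qquad
  \rho_{v_k} \sum_{l = 1}^K \I{v_l = u} \, \partial_l \phi_i(\hat x(V))
  \label{eq:features}
\end{align}
for $0 \leq k \leq K$, $i \in [D]$, and all proxies $u$ of the partition. The number of features is $m = \Lambda (K + 1) (2 M + 1) D \leq 4 \Lambda K^3 D$.

\paragraph{Phases.} The rest of the epoch eliminates proxy lists in \emph{phases}. Phase $h$ has active set $\cA_h$ and $N_h = 4^h m K \Lambda$ main steps. The lists are drawn from a design $\pi_h$ for $\{\psi(V) : V \in \cA_h\}$, given by Lemma~\ref{lem:tools}(c). Let $Q = \E_{V \sim \pi_h}[\psi(V) \psi(V)^\top]$, let $Q^+$ be its pseudoinverse, and let
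\begin{align*}
  \zeta = 144 (K + 1)^5 \Lambda / n\,, \qquad e_h = 3 (K + 1) 2^{-h} + 2 \zeta \sqrt{m}\,.
\end{align*}
At the end of the phase, we sum over its steps and set
\begin{align}
  \hat H(V) = \frac{1}{N_h} \sum_t \psi(V)^\top Q^+ \psi(V_t) z_t\,, \qquad
  \cA_{h + 1} = \Big\{V \in \cA_h : \hat H(V) \geq \max_{\cA_h} \hat H - 2 e_h\Big\}\,.
  \label{eq:elimination}
\end{align}

\section{Analysis}
\label{sec:analysis}

We first derive the properties of browsing bandits that take the place of monotonicity. Then we state our upper and lower bounds.

\subsection{Examination and Influence}

By Assumption~\ref{ass:unexamined}, a user with $X(a) = \emptyset$ for one pattern examines nothing in all patterns and has a constant reward. We call her \emph{idle}. Let $p$ be the probability that the user is not idle.

\begin{lemma}
\label{lem:examination}
The following hold in any browsing bandit.
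\begin{itemize}
\item[(a)] Whether $k \in X(a)$ does not depend on $a(k)$. Hence $f_k(x) = x_k \chi_k(x)$ for $k \in [K]$.
\item[(b)] $|F(x) - F(y)| \leq \sum_k \chi_k(x) |x_k - y_k|$ for all $x, y \in [0, 1]^K$.
\item[(c)] On $[0, 1]^K$, we have $\chi_k \leq p$, each of $f_0, \dots, f_K$ varies by at most $p$, and their second partial derivatives are at most $2 p$ in absolute value.
\item[(d)] Arrange any $K$ bits, one of which is marked, in a uniformly random order. The marked position is examined with probability at least $p / (K + 1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $a$ and $a'$ differ only at $k$. If $k \notin X(a)$, then $X(a') = X(a)$, and so $k \notin X(a')$. The converse is symmetric.

(b) Let $U_1, \dots, U_K$ be independent and uniform on $[0, 1]$, and set $a(k) = \I{U_k \leq x_k}$ and $a'(k) = \I{U_k \leq y_k}$. If $Y(a) \neq Y(a')$, then $a(k) \neq a'(k)$ for some $k \in X(a)$. By (a), the event $k \in X(a)$ is independent of $U_k$. The claim follows from the union bound.

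(c) Each $f_k$ is an average over users of the multilinear extension of a function from $\{0, 1\}^K$ to $[0, 1]$. This function is constant for idle users. For other users, its mixed second differences lie in $[-2, 2]$.

(d) Fix a user who is not idle. Let $\kappa$ be the marked position and $j$ be the number of unmarked ones. Let $a^0$ and $a^1$ be the patterns with the marked bit set to $0$ and $1$. By (a), $\kappa$ is examined with the same probability $q$ in both. Given $a^0$, position $\kappa$ is uniform over its $K - j$ zeros. Given $a^1$, it is uniform over its $j + 1$ ones. Therefore
\begin{align*}
  (K + 1) q = \E\big[\, |\{k \in X(a^0) : a^0(k) = 0\}| + |\{k \in X(a^1) : a^1(k) = 1\}| \,\big]\,.
\end{align*}
If $\kappa \in X(a^0)$, the first set is nonempty. Otherwise $X(a^0) = X(a^1) \neq \emptyset$, and each of its elements is in one of the two sets. Thus $(K + 1) q \geq 1$.
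\end{proof}

Parts (a) and (b) explain the bonus. A \emph{relative} error $\rho$ in $x_k$ changes the reward by at most $\rho x_k \chi_k(x) = \rho f_k(x)$. This quantity can be observed through clicks, even though $\chi_k$ cannot.

\subsection{Optimal Lists Are Extremal}

\begin{lemma}
\label{lem:extremal}
For some $0 \leq i \leq K$, there is an optimal list $\cR^\ast$ that is a permutation of $\{1, \dots, i\} \cup \{L - K + i + 1, \dots, L\}$.
\end{lemma}
\begin{proof}
Suppose first that $\alpha$ is strictly decreasing, and take an optimal list that maximizes $\sum_k d_k$. Suppose that $d' < d_k < d''$ for unused items $d'$ and $d''$. The reward is affine in the attraction probability at position $k$, and is no larger at $\alpha(d')$ or $\alpha(d'')$ than at the interior point $\alpha(d_k)$. So it is constant, and replacing $d_k$ with $d''$ contradicts our choice of the list. Hence the unused items form an interval. In the case of ties, apply this argument to the polynomial $F$ and the values $\alpha(d) - \varepsilon d$. Then let $\varepsilon \to 0$ along a sequence on which the resulting list is constant.
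\end{proof}

\subsection{Regret Bound}

\begin{theorem}
\label{thm:upper}
There is a universal constant $C$ such that, in any browsing bandit of dimension $D$ and for any $T \geq 1$, the regret of \alg{} satisfies
\begin{align*}
  R(T) \leq C \Lambda^{3/2} \sqrt{K L T} + C \Lambda^3 K^7 \sqrt{D T}\,.
\end{align*}
With no prior knowledge of the population, this holds for $D = 2^K$.
\end{theorem}

The proof is in Appendix~\ref{app:upper} and has three parts. First, some partition separates the items of $\cR^\ast$. By Lemma~\ref{lem:extremal} they are then targets of proxies, and the bonus makes $\max_V H(V)$ nearly an upper bound on $F^\ast$ (Lemma~\ref{lem:optimism}). Second, the total bonus is $\tilde O(\sqrt{K L T})$ whichever lists are displayed, because each click that earns a bonus also trains its proxy (Lemma~\ref{lem:bonus}). Third, calibration gives errors of order $T^{-1/4}$. Our features absorb their first-order effect, and so $H$ is linear up to an error of order $T^{-1/2}$ (Lemma~\ref{lem:linear}).

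\subsection{Lower Bounds}

Both terms in Theorem~\ref{thm:upper} are needed. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $K \geq 3$ and $L \geq 2 K$, and fix any algorithm.
\begin{itemize}
\item[(a)] If $T \geq K L$, then $R_c(T) \geq \sqrt{K^3 L T} / 2304$ in some browsing bandit, even if the population is known.
\item[(b)] If $T \geq 2^K$, then $R_c(T) \geq \sqrt{2^K T / K} / 46$ in some browsing bandit, even if $\alpha$ is known.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $K \geq 3$, $L \geq 2 K$ and $T \geq \max\{K L, 2^K\}$. The minimax regret in clicks over all browsing bandits is
\begin{align*}
  \Omega\big(\sqrt{K^3 L T} + K^{-1/2} \sqrt{2^K T}\big) \qquad \text{and} \qquad
  \tilde O\big(\sqrt{K^3 L T} + K^8 \sqrt{2^K T}\big)\,.
\end{align*}
For $L \geq K^{13} 2^K$, it is $\sqrt{K^3 L T}$ up to logarithmic factors.
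\end{corollary}

The next theorem shows that each of our restrictions is needed to avoid a dependence on $L^{\Omega(K)}$.

\begin{theorem}
\label{thm:necessity}
Let $K \geq 3$, $L \geq 2 K$ and $T \leq \binom{L}{K - 1} / (2 K)$. Every algorithm has worst-case regret $R_c(T) \geq T / 8$ in each of the following classes:
\begin{itemize}
\item[(a)] browsing bandits without Assumption~\ref{ass:independence};
\item[(b)] browsing bandits with Assumption~\ref{ass:unexamined} weakened to the property in Lemma~\ref{lem:examination}(a);
\item[(c)] stochastic click bandits that satisfy Assumptions 1--5 of \citet{zoghi17}, in which examination may depend on the identities of higher-ranked items.
\end{itemize}
\end{theorem}

\subsection{Discussion}

A known population has $D \leq 1 + K^2$ for the click objective. So the worst-case regret is $\tilde O(\sqrt{K^3 L T} + \mathrm{poly}(K) \sqrt{T})$ when browsing is known, and the first term cannot be improved. Not knowing it adds about $\sqrt{2^K T}$, regardless of $L$. In particular, for large catalogs, knowledge of the click model reduces the worst-case regret by at most a logarithmic factor. The regret is also polynomial in $K$ under order independence, without the other three examination assumptions of \citet{zoghi17}.

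Our class is not comparable with those of \citet{zoghi17} and \citet{lattimore18}. They allow examination to depend on the identities of items, provided that it favors sorting. We allow any reaction to the pattern. By Theorem~\ref{thm:necessity}(c), these two freedoms cannot be combined. For the same reason, our model excludes hidden item-dependent satisfaction, as in the model of \citet{chapelle09}.

Apart from drawing items and updating candidate sets, \alg{} works only with the at most $\Lambda (2 K^2)^K$ proxy lists. Its running time is therefore nearly linear in $L$, but not polynomial in $K$. Finding the optimal list is NP-hard even with full knowledge. To see this, let the user pick a random edge of a graph on $[K]$ and read its endpoints until she clicks. Let $j$ items have attraction probability one and the others zero. Some list is always clicked if and only if the graph has a vertex cover of size at most $j$.

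\section{Related Work}

The closest works study ranking with an unknown click model. \citet{zoghi17} introduced the problem and proved a logarithmic gap-dependent bound. We borrow their idea that items placed at random share an unknown examination factor, and so can be compared. \texttt{TopRank} has $O(\sqrt{K^3 L T \log T})$ regret in a larger class where the sorted list is assumed to be optimal, and the published lower bound for that class is $\Omega(\sqrt{K L T})$ \citep{lattimore18}. \texttt{UniRank} improves the gap-dependent bound and also assumes that sorting is optimal \citep{gauthier22}. \texttt{RecurRank} has $\tilde O(K \sqrt{L T})$ regret against the sorted list, and its authors point out that this list may not maximize clicks \citep{li19}.

Many algorithms are designed for one model, such as the cascade \citep{kveton15} and position-based models \citep{lagree16,komiyama17}, or the dependent-click model with a satisfaction objective \citep{katariya16}. Recent work covers observable browsing depth \citep{yasuda26} and position-aware logit choice \citep{chen26}. Ranked bandits allow correlated attractions but compete with a $1 - 1 / e$ fraction of the optimum \citep{radlinski08}.

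Lemma~\ref{lem:examination}(b) has the form of the smoothness condition of \citet{wang17} for semi-bandits with triggered arms. In that setting, the reward function is known and the triggered arms are observed. Neither is true in ours. \citet{han21} show that non-linear rewards in adversarial combinatorial bandits can force regret of order $\sqrt{L^K T}$.

Several of our tools are known. Isolating $K$ items by random partitions is color-coding \citep{alon95}. Elimination with optimal designs in misspecified linear bandits is due to \citet{lattimore20}, and we reprove the version that we need. \citet{jun19} used a short exploration period to make a bilinear bandit nearly linear. Compensating base learners for their own errors is a theme in combining bandit algorithms \citep{agarwal17}.

\section{Conclusions}

We showed that the optimal list can be learned from clicks however the users browse, and determined the minimax regret up to logarithms and a polynomial in $K$ in one term. The costs of learning the items and of learning the users add up and do not multiply.

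Our results are theoretical, and we did not evaluate \alg{} empirically. The factor $K^7$ is due to hashing, calibration and restarts, and we do not expect it to be tight. We also do not prove a logarithmic gap-dependent bound. Finally, we handle the dependent-click and user browsing models with unknown parameters through $D = 2^K$. It would be interesting to find a complexity measure that captures such non-linear families.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et al.(2017)]{agarwal17} A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem[Alon et al.(1995)]{alon95} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{Journal of the ACM}, 1995.
\bibitem[Chapelle and Zhang(2009)]{chapelle09} O. Chapelle and Y. Zhang. A dynamic Bayesian network click model for web search ranking. \emph{WWW}, 2009.
\bibitem[Chen et al.(2026)]{chen26} X. Chen, S. Dai, J. Lyu, and Y. Zhou. Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238, 2026.
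\bibitem[Chuklin et al.(2015)]{chuklin15} A. Chuklin, I. Markov, and M. de Rijke. \emph{Click Models for Web Search}. Morgan \& Claypool, 2015.
\bibitem[Craswell et al.(2008)]{craswell08} N. Craswell, O. Zoeter, M. Taylor, and B. Ramsey. An experimental comparison of click position-bias models. \emph{WSDM}, 2008.
\bibitem[Dupret and Piwowarski(2008)]{dupret08} G. Dupret and B. Piwowarski. A user browsing model to predict search engine click data from past observations. \emph{SIGIR}, 2008.
\bibitem[Gauthier et al.(2022)]{gauthier22} C.-S. Gauthier, R. Gaudel, and E. Fromont. UniRank: Unimodal bandit algorithm for online ranking. \emph{ICML}, 2022.
\bibitem[Guo et al.(2009)]{guo09} F. Guo, C. Liu, and Y.-M. Wang. Efficient multiple-click models in web search. \emph{WSDM}, 2009.
\bibitem[Han et al.(2021)]{han21} Y. Han, Y. Wang, and X. Chen. Adversarial combinatorial bandits with general non-linear reward functions. \emph{ICML}, 2021.
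\bibitem[Jun et al.(2019)]{jun19} K.-S. Jun, R. Willett, S. Wright, and R. Nowak. Bilinear bandits with low-rank structure. \emph{ICML}, 2019.
\bibitem[Katariya et al.(2016)]{katariya16} S. Katariya, B. Kveton, Cs. Szepesv\'ari, and Z. Wen. DCM bandits: Learning to rank with multiple clicks. \emph{ICML}, 2016.
\bibitem[Komiyama et al.(2017)]{komiyama17} J. Komiyama, J. Honda, and A. Takeda. Position-based multiple-play bandit problem with unknown position bias. \emph{NeurIPS}, 2017.
\bibitem[Kveton et al.(2015)]{kveton15} B. Kveton, Cs. Szepesv\'ari, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. \emph{ICML}, 2015.
\bibitem[Lagr\'ee et al.(2016)]{lagree16} P. Lagr\'ee, C. Vernade, and O. Capp\'e. Multiple-play bandits in the position-based model. \emph{NeurIPS}, 2016.
\bibitem[Lattimore et al.(2018)]{lattimore18} T. Lattimore, B. Kveton, S. Li, and Cs. Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. \emph{NeurIPS}, 2018.
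\bibitem[Lattimore and Szepesv\'ari(2020)]{book} T. Lattimore and Cs. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lattimore et al.(2020)]{lattimore20} T. Lattimore, Cs. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem[Li et al.(2019)]{li19} S. Li, T. Lattimore, and Cs. Szepesv\'ari. Online learning to rank with features. \emph{ICML}, 2019.
\bibitem[Radlinski et al.(2008)]{radlinski08} F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. \emph{ICML}, 2008.
\bibitem[Richardson et al.(2007)]{richardson07} M. Richardson, E. Dominowska, and R. Ragno. Predicting clicks: Estimating the click-through rate for new ads. \emph{WWW}, 2007.
\bibitem[Wang and Chen(2017)]{wang17} Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \emph{NeurIPS}, 2017.
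\bibitem[Yasuda et al.(2026)]{yasuda26} T. Yasuda, A. Nakamura, and D. H. Nguyen. Ranking bandits for carousel interfaces with observable browsing depth. arXiv:2610.05220, 2026.
\bibitem[Zoghi et al.(2017)]{zoghi17} M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, Cs. Szepesv\'ari, and Z. Wen. Online learning to rank in stochastic click models. \emph{ICML}, 2017.
\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{|l|l|} \hline
Symbol & Definition \\ \hline
$F = f_0$, $f_k$, $\chi_k$ & Expected reward, and click and examination probabilities of position $k$ \\
$p$ & Probability that the user is not idle \\
$\Lambda$ & $\lceil 4 \log(L T) \rceil$, also the number of partitions and of stages per proxy \\
$M$ & Number of groups in a partition \\
$G_v$, $B_v$, $d_v$ & Group, candidates and target of proxy $v$ \\
$x_v$, $\rho_v$ & Attraction probability and radius of proxy $v$ \\
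$T_0$, $n$ & Lengths of the warm-up and of one calibration experiment \\
$b_t$, $z_t$, $H$ & Bonus, payoff and mean payoff \\
$m$, $\zeta$ & Number of features and linearization error \\ \hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

The claim is trivial when $p = 0$ or $T_0 \geq T$, and we exclude these cases. Let $\tau = 96 \Lambda^2 L / (p T_0)$. Then
\begin{align*}
  \tau \geq 1 / T\,, \qquad K p \tau T \leq 96 \Lambda \sqrt{K L T}\,.
\end{align*}
Fix $\cR^\ast$ from Lemma~\ref{lem:extremal}. Let $\cE$ be the event that all of the following hold. Each expectation is conditioned on the history at the start of the corresponding experiment, which includes the partitions.
\begin{itemize}
\item[] \emph{Event 1.} Some partition puts the items of $\cR^\ast$ in distinct groups.
\item[] \emph{Event 2.} $|\sqrt{n_j(d)} - \sqrt{\E n_j(d)}| \leq \sqrt{\Lambda}$ for all $j$ and $d$.
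\item[] \emph{Event 3.} In each completed stage of each proxy $v$, $|\hat w(d) - \sqrt{\alpha(d) / x_v}| \leq \rho_v / 32$ for all $d \in B_v$.
\item[] \emph{Event 4.} Each computed calibration frequency satisfies $|\sqrt{\hat c_{uv}} - \sqrt{\E \hat c_{uv}}| \leq \sqrt{\Lambda / n}$.
\item[] \emph{Event 5.} In each completed phase $h$, $|\hat H(V) - \bar H(V)| \leq 3 (K + 1) 2^{-h}$ for all $V \in \cA_h$. Here $\bar H(V) = \E_{V' \sim \pi_h}[\omega(V, V') H(V')]$ and $\omega(V, V') = \psi(V)^\top Q^+ \psi(V')$.
\end{itemize}

There are $2 M \Lambda$ proxies, and so at most $E = 3 K^2 \Lambda^2$ epochs. Each epoch has at most $4 \Lambda K^4 n$ calibration steps. Let $\cM$ be the set of main steps and $H_t$ be the mean payoff function at time $t$. Whether $t \in \cM$ is determined by the past. In a main step, the reward is $z_t - b_t$, and $z_t$ has conditional mean $H_t(V_t)$. Any other step has regret at most one. Hence
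\begin{align*}
  R(T) \leq T_0 + 4 \Lambda K^4 n E + \E \sum_{t \in \cM} b_t + \E \sum_{t \in \cM} (F^\ast - H_t(V_t))\,.
\end{align*}
The first three terms are $O(\Lambda^{3/2} \sqrt{K L T} + \Lambda^3 K^6 \sqrt{T})$ by Lemma~\ref{lem:bonus}. The last sum is always at most $T$, and so the complement of $\cE$ contributes at most $11$ by Lemma~\ref{lem:bad}. On $\cE$, Lemmas~\ref{lem:optimism} and \ref{lem:epoch} and the Cauchy--Schwarz inequality over epochs bound that sum by
\begin{align*}
  K p \tau T + 56 (K + 1) \sqrt{m K \Lambda E T} + 8 \zeta \sqrt{m} \, T\,.
\end{align*}
Since $m \leq 4 \Lambda K^3 D$ and $n \geq \sqrt{T}$, these terms are $O(\Lambda \sqrt{K L T})$, $O(\Lambda^2 K^4 \sqrt{D T})$ and $O(\Lambda^{3/2} K^{13/2} \sqrt{D T})$. Summing all terms proves the theorem. \qed

\section{Probability of the Bad Event}

\begin{lemma}
\label{lem:bad}
Event $\cE$ fails with probability at most $11 / T$.
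\end{lemma}
\begin{proof}
We use $e^{-\Lambda} \leq (L T)^{-4}$, $\Lambda \leq 2 L T$ and $L \geq 3$.

\emph{Event 1.} If $M = L$, the event always holds. Otherwise $M = K^2$, and two given items share a group with probability at most $(\lceil L / M \rceil - 1) / (L - 1) \leq 1 / M$. So one partition fails with probability at most $1 / 2$, and all fail with probability at most $2^{-\Lambda} \leq 1 / T$.

\emph{Events 2--4.} The warm-up and calibration counts are conditionally binomial. Now consider a stage of $v$ with $x_v > 0$, since other stages are never completed. In a main step, condition on the past, the proxy list, the user and the pattern. These determine whether $v$ is clicked. If it is, its bit in the pattern is one. By Assumption~\ref{ass:independence} and Bayes' rule, the clicked item is then $d \in B_v$ with probability $\alpha(d) / (|B_v| x_v)$. So the successive clicked items in the stage are i.i.d.\ with this law, where we extend an unfinished stage by independent draws. Thus $N(d)$ is binomial too, and $\sqrt{|B_v| \Lambda / N} = \rho_v / 32$.

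By Lemma~\ref{lem:tools}(a), each inequality in Events 2--4 fails with probability at most $2 e^{-\Lambda}$. The three events contain at most $\Lambda L$, $2 \Lambda^2 L$ and $T$ inequalities. The total probability is at most $2 (3 \Lambda^2 L + T) (L T)^{-4} \leq 9 / T$.

\emph{Event 5.} Condition on the start of a phase. If the phase is interrupted, extend it by independent steps with the old proxies. Then $\hat H(V)$ is an average of $N_h$ i.i.d.\ terms $\omega(V, V_t) z_t$ with mean $\bar H(V)$. By the choice of $\pi_h$, for all $V, V' \in \cA_h$,
\begin{align}
  |\omega(V, V')| \leq m\,, \qquad \E_{V' \sim \pi_h}[\omega(V, V')^2] = \psi(V)^\top Q^+ \psi(V) \leq m\,.
  \label{eq:weights}
\end{align}
By Lemma~\ref{lem:tools}(b) with $\beta = K \Lambda$, with probability at least $1 - 2 e^{-K \Lambda}$,
\begin{align*}
  |\hat H(V) - \bar H(V)| \leq (K + 1) \Big(\sqrt{2} \cdot 2^{-h} + \tfrac{4}{3} \cdot 4^{-h}\Big) \leq 3 (K + 1) 2^{-h}\,.
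\end{align*}
At most $T$ phases are started, and there are at most $\Lambda (2 M)^K \leq \Lambda L^{2 K}$ proxy lists. So Event 5 fails with probability at most $2 T \Lambda L^{2 K} (L T)^{-4 K} \leq 1 / T$.
\end{proof}

\section{Accuracy and Cost of Proxies}

\begin{lemma}
\label{lem:proxy}
On $\cE$, every proxy $v$ satisfies $d_v \in B_v$ and $|\alpha(d_v) - x_v| \leq \rho_v x_v + \tau$ in every epoch.
\end{lemma}
\begin{proof}
Fix $v$ and write $\alpha^\ast = \alpha(d_v)$.

\emph{Warm-up.} A negative proxy starts with $B_v = G_v$ and $0 \leq x_v - \alpha^\ast \leq x_v = \rho_v x_v$. Let $v$ be a positive proxy of partition $j$. Let $q$ be the probability that the position of $G_v$ is examined, given that this group is chosen. By Lemma~\ref{lem:examination}(a) and (d), $q$ does not depend on the item drawn from $G_v$, and $q \geq p / (K + 1)$. Since $M |G_v| \leq 2 L$, we have for all $d \in G_v$ that
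\begin{align*}
  \E n_j(d) = \mu \alpha(d)\,, \qquad \mu = \frac{T_0 K q}{\Lambda M |G_v|} \geq \frac{T_0 p}{3 \Lambda L}\,.
\end{align*}
By Event 2, the target is kept, and every kept item satisfies $\sqrt{\mu \alpha^\ast} \leq \sqrt{\mu \alpha(d)} + 4 \sqrt{\Lambda}$. So $\alpha^\ast \leq 2 \alpha(d) + 32 \Lambda / \mu \leq 2 \alpha(d) + \tau$. Averaging over $B_v$ gives $0 \leq \alpha^\ast - x_v \leq x_v + \tau$.

\emph{Updates.} Let $(x, \rho)$ and $(x', \rho')$ be the values before and after the $\ell$-th application of \eqref{eq:update}. We show by induction that the target is kept and that
\begin{align}
  |\alpha^\ast - x'| \leq \rho' x' \leq (2 / 3)^\ell\,.
  \label{eq:invariant}
\end{align}
Let $w(d) = \sqrt{\alpha(d) / x}$ and $w^\ast = w(d_v)$. The maximum or minimum of $w$ over $B_v$, according to the sign, is $w^\ast$. By Event 3, both $\hat w^\circ$ and $\hat w(d_v)$ are within $\rho / 32$ of it. So the target is kept, and every kept item satisfies $|w(d) - w^\ast| \leq \rho / 8$. Note also that both $w^2$ and $\hat w^2$ average to one over the old set $B_v$.

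Let $v$ be positive. Then $\hat w^\circ \geq 1$ in every stage, and so $\rho' = \rho / 2 = 2^{-\ell}$. Since $w^\ast \geq 1$, kept items satisfy $w(d) \geq (1 - \rho / 8) w^\ast$. Thus $x' \geq (1 - \rho / 4) \alpha^\ast$, and $0 \leq \alpha^\ast - x' \leq \rho x' / 3 \leq \rho' x'$. This proves \eqref{eq:invariant}.

Let $v$ be negative. Then $w^\ast \leq 1$ and $\alpha^\ast \leq x'$. From the warm-up or by induction, $x - \alpha^\ast \leq \rho x \leq (2 / 3)^{\ell - 1}$. There are two cases.

Suppose that $\hat w^\circ \geq 1 / 2$, and let $\bar w = w^\ast + \rho / 8$. Then $1 / 2 \leq \bar w \leq 9 / 8$ and $x' \leq \bar w^2 x$. It follows that $\alpha^\ast \geq (w^\ast / \bar w)^2 x'$, and so
\begin{align*}
  x' - \alpha^\ast \leq \frac{2 (\bar w - w^\ast)}{\bar w} \, x' \leq \frac{\rho}{2} \, x' = \rho' x' \leq \frac{81}{128} \, \rho x \leq \frac{2}{3} \, \rho x\,.
\end{align*}
Suppose that $\hat w^\circ < 1 / 2$. Then $\rho' = \rho$, and kept items satisfy $w(d) < 1 / 2 + 3 / 32$. Hence $x' \leq x / 2$ and $\alpha^\ast \geq (1 - \rho) x \geq (1 - \rho) x'$. Again \eqref{eq:invariant} holds.

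Finally, after $\Lambda$ updates, $|\alpha^\ast - x_v| \leq (2 / 3)^\Lambda \leq 1 / T \leq \tau$. So the claim remains true when $\rho_v$ is set to zero.
\end{proof}

\begin{lemma}
\label{lem:optimism}
On $\cE$, $\max_V H(V) \geq F^\ast - K p \tau$ in every epoch.
\end{lemma}
\begin{proof}
Take the partition from Event 1 and $i$ from Lemma~\ref{lem:extremal}. Each item $d \leq i$ is the minimum of its group, because all smaller items are in $\cR^\ast$ and thus in other groups. Similarly, each remaining item of $\cR^\ast$ is the maximum of its group. So some proxy list $V$ has targets $(d_{v_1}, \dots, d_{v_K}) = \cR^\ast$. By Lemmas~\ref{lem:examination} and \ref{lem:proxy},
\begin{align*}
  F^\ast \leq F(x(V)) + \sum_{k = 1}^K \chi_k(x(V)) (\rho_{v_k} x_{v_k} + \tau) \leq H(V) + K p \tau\,. \tag*{\qedhere}
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:bonus}
It always holds that $\sum_{t \in \cM} b_t \leq 32 \sqrt{2 \Lambda^3 K L T}$.
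\end{lemma}
\begin{proof}
Let proxy $v$ receive $r_{v, \ell}$ counted clicks in its stage $\ell$, where its radius is $\rho$. Since $r_{v, \ell} \leq 1024 |G_v| \Lambda / \rho^2$, the bonus for these clicks is $\rho \, r_{v, \ell} \leq 32 \sqrt{\Lambda |G_v| r_{v, \ell}}$. No bonus is paid after the last stage. Now apply the Cauchy--Schwarz inequality with $\sum_{v, \ell} |G_v| \leq 2 \Lambda^2 L$ and $\sum_{v, \ell} r_{v, \ell} \leq K T$.
\end{proof}

\section{Regret in Individual Epochs}

\begin{lemma}
\label{lem:linear}
On $\cE$, in every epoch whose calibration is completed, there is $\theta \in \mathbb{R}^m$ such that $|H(V) - \theta^\top \psi(V)| \leq \zeta$ for all proxy lists $V$.
\end{lemma}
\begin{proof}
The blocks of $\theta$ can be chosen separately, so fix a partition. Suppose that $p < \Lambda / n$. By Lemma~\ref{lem:examination}(a) and (c), $H$ is within $(K + 1) p \leq \zeta$ of a constant. This suffices because one feature in the block is the constant $1$.

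Now let $p \geq \Lambda / n$ and $\eta = 3 \sqrt{p \Lambda / n}$. By Lemma~\ref{lem:examination}(a), (c) and (d), for each pair $u \neq v$ there is $q_{uv} \in [p / (K + 1), p]$ such that $\E \hat c_{uv} = q_{uv} x_u$ and $\E \hat c_{vu} = q_{uv} x_v$. By Event 4, each frequency is within $2 \sqrt{p \Lambda / n} + \Lambda / n \leq \eta$ of its mean. So \eqref{eq:calibration} is at most $2 \eta$ at $x / \|x\|_\infty$, or at any feasible point if $x = 0$. Hence it is at most $2 \eta$ at $\hat x$, and
\begin{align*}
  q_{uv} |\hat x_u x_v - \hat x_v x_u| \leq 4 \eta \qquad \text{for all } u \neq v\,.
\end{align*}
Choose $u$ with $\hat x_u = 1$, and let $s = x_u$ and $y = s \hat x \in [0, 1]^{2 M}$. Then $\|x - y\|_\infty \leq \delta$ for $\delta = 4 \eta (K + 1) / p$.

Write $f_k = \sum_i \gamma_{ki} \phi_i$, and let $g_i$ be the degree of $\phi_i$. By homogeneity, the first-order expansion of $f_k(x(V))$ around $y(V)$ is
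\begin{align*}
  \sum_i \gamma_{ki} s^{g_i} \phi_i(\hat x(V)) +
  \sum_{i : g_i \geq 1} \sum_u \gamma_{ki} s^{g_i - 1} (x_u - y_u) \sum_{l = 1}^K \I{v_l = u} \, \partial_l \phi_i(\hat x(V))\,,
\end{align*}
where $u$ now ranges over all proxies of the partition. After multiplication by $\rho_{v_k}$, this is a linear combination of the features \eqref{eq:features} whose coefficients do not depend on $V$. By Lemma~\ref{lem:examination}(c), the Taylor remainder is at most $K^2 p \delta^2 = 144 K^2 (K + 1)^2 \Lambda / n$. The $K + 1$ remainders sum to at most $\zeta$.
\end{proof}

\begin{lemma}
\label{lem:epoch}
On $\cE$, in any epoch with $T'$ main steps, the sum of $\max_V H(V) - H(V_t)$ over these steps is at most $56 (K + 1) \sqrt{m K \Lambda T'} + 8 \zeta \sqrt{m} \, T'$.
\end{lemma}
\begin{proof}
Let $\xi(V) = H(V) - \theta^\top \psi(V)$, with $\theta$ from Lemma~\ref{lem:linear}. For $V \in \cA_h$, the vector $\psi(V)$ is in the range of $Q$, and so
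\begin{align*}
  \bar H(V) - H(V) = \E_{V' \sim \pi_h}[\omega(V, V') \xi(V')] - \xi(V)\,.
\end{align*}
By \eqref{eq:weights}, this is at most $2 \zeta \sqrt{m}$ in absolute value. Together with Event 5, we get $|\hat H - H| \leq e_h$ on $\cA_h$ in each completed phase. Hence no maximizer of $H$ is eliminated, and all lists in $\cA_{h + 1}$ are within $4 e_h$ of the maximum. So the gap of any list displayed in phase $h$ is at most $24 (K + 1) 2^{-h} + 8 \zeta \sqrt{m}$. For $h = 0$, this holds because $H \in [0, K + 1]$.

If the $i$-th main step of the epoch is in phase $h$, then $i \leq \frac{4}{3} 4^h m K \Lambda$. Its gap is therefore at most $28 (K + 1) \sqrt{m K \Lambda / i} + 8 \zeta \sqrt{m}$. Now sum over $i \leq T'$.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}

In this section, the reward is determined by the clicks, and $g = \lfloor K / 2 \rfloor \geq K / 3$.

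\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $\Delta = \frac{1}{4} \sqrt{L / (K T)} \leq 1 / (4 K)$. There are $g$ \emph{good} items with attraction probability $1$. The others are \emph{bad} and have $1 - \Delta$. We call the first $g$ positions the \emph{head}. The user examines each head position independently with probability $1 / 2$. If any of the examined items is unattractive, she then leaves. Otherwise she \emph{continues} with probability $1 / 2$, in which case she examines each remaining position independently with probability $1 / 2$. This is a browsing bandit.

\emph{Regret of a list.} The expected number of clicks on a list with $b$ bad items in the head is at most
\begin{align*}
  \frac{g - b \Delta}{2} + \frac{1}{4} \Big(1 - \frac{\Delta}{2}\Big)^b \big[(K - g) (1 - \Delta) + b \Delta\big]\,,
\end{align*}
with equality for $b = 0$. Since $1 - (1 - \Delta / 2)^b \geq b \Delta / 4$ for $b \Delta \leq 1$, the list loses at least
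\begin{align}
  \frac{1}{4} (K - g) (1 - \Delta) \frac{b \Delta}{4} \geq \frac{K b \Delta}{64}\,.
  \label{eq:loss}
\end{align}

\emph{Information.} We also reveal whether the user continues, which can only help the agent. Head clicks are independent with means $\alpha(d_k) / 2$. Given them, the user continues with probability $\frac{1}{2} (1 + \Delta)^{-j}$, where $j$ is the number of unclicked bad items in the head. If she continues, the other clicks are independent with means $\alpha(d_k) / 2$.

Now change one item $d$ from bad to good. This matters only in steps where $d$ is displayed. By Lemma~\ref{lem:tools}(d), its click contributes at most $\kl((1 - \Delta) / 2, 1 / 2) \leq \Delta^2$ to the divergence. The decision to continue contributes at most $\max_{q \leq 1 / 2} \kl(q / (1 + \Delta), q) \leq \Delta^2$.

\emph{Averaging.} Let the good items be a uniformly random $g$-tuple of distinct items. Fix all of its entries but one. The last entry is uniform over $L - g + 1 \geq \max\{3 g, 3 L / 4\}$ items. Let $\E_0$ refer to the instance where only the fixed items are good, and $\E_d$ to the instance where $d$ is also good. Let $T_d$ and $T'_d$ be the numbers of steps where $d$ is in the list and in the head. By Lemma~\ref{lem:tools}(d),
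\begin{align*}
  \E_d T'_d \leq \E_0 T'_d + T \Delta \sqrt{\E_0 T_d}\,.
\end{align*}
We have $\sum_d T'_d \leq g T$ and $\sum_d T_d \leq K T$. So the average of the right-hand side over $d$ is at most $T / 3 + T \Delta \sqrt{4 K T / (3 L)} \leq 2 T / 3$. Hence the expected total number of bad items in the head is at least $g T / 3 \geq K T / 9$. By \eqref{eq:loss}, the average regret is at least $K^2 \Delta T / 576 = \sqrt{K^3 L T} / 2304$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $N = \binom{K - 1}{g}$, so that $\max\{2, 2^{K - 1} / K\} \leq N \leq T$. Let $\varepsilon = \frac{1}{8} \sqrt{N / T}$. There are $g + 1$ known items with attraction probability one, and the others have zero. An instance is indexed by a set $S \subseteq [K - 1]$ of size $g$. The user reads from the top until her $g$-th click. Then she reads the rest of the list with probability $1 / 2 + \varepsilon$ if the set of clicked positions is $S$, and with probability $1 / 2$ otherwise.

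A list that omits an attractive item receives at most $g$ clicks, and its feedback is deterministic. Any other list has a \emph{type} $S' \subseteq [K - 1]$, the set of positions of its first $g$ attractive items. It receives $g + 1 / 2 + \varepsilon \I{S' = S}$ clicks in expectation.

Let $T_S$ be the number of displayed lists of type $S$, and let $\E_0$ refer to $\varepsilon = 0$. Only these lists distinguish the two instances, and $\kl(1 / 2, 1 / 2 + \varepsilon) \leq 8 \varepsilon^2$. By Lemma~\ref{lem:tools}(d), $\E_S T_S \leq \E_0 T_S + 2 \varepsilon T \sqrt{\E_0 T_S}$. The average over $S$ is at most $T / N + 2 \varepsilon T \sqrt{T / N} \leq 3 T / 4$. So the average regret is at least $\varepsilon T / 4 = \sqrt{N T} / 32 \geq \sqrt{2^K T / K} / 46$. \qed

\subsection{Proof of Theorem~\ref{thm:necessity}}

Each construction hides a uniformly random set $S$ of $K - 1$ or $K$ items. A list \emph{hits} if it contains $S$. A fixed list hits with probability at most $K / \binom{L}{K - 1}$. The feedback on lists that do not hit will have a fixed law, independent of $S$. Couple the algorithm with a run in which all feedback has this law. The runs agree until the first hit, and so with probability at least $1 / 2$ there is no hit in $T$ steps. If each list that does not hit loses at least $\gamma$ clicks, the average regret is at least $\gamma T / 2$.

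(a) Let $|S| = K - 1$, and let $A_t$ be uniform over the vectors with an even number of ones in $S$. The user examines the first $K - 1$ positions. She examines the last one if and only if she has made an even number of clicks. A list that does not hit has a uniform pattern, and receives $(K - 1) / 2 + 1 / 4$ clicks. A list that starts with $S$ receives $(K - 1) / 2 + 1 / 2$. So $\gamma = 1 / 4$.

(b) Let $|S| = K$ and $\alpha(d) = \I{d \in S}$. A position is examined if and only if the items at all other positions are attractive. A list receives $K$ clicks if it hits and none otherwise. So $\gamma = K$.

(c) Let $|S| = K - 1$ and $\alpha(d) = 1 / 2 - \varepsilon \I{d \in S}$. The first $K - 1$ positions are always examined. The last one is examined if and only if the items above it form the set $S$. For $\varepsilon = 0$, the above argument applies with $\gamma = 1 / 2$. The average regret of a fixed algorithm is continuous in $\varepsilon$, and so it is at least $T / 8$ for some $\varepsilon > 0$.

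It remains to check the assumptions of \citet{zoghi17}. Attractions are independent, and examination is a function of the set of higher-ranked items that does not increase with the position. This gives their Assumptions 1--4. Their Assumption 5 says that exchanging $d_i$ and $d_j$, where $i < j$ and $\alpha(d_i) \leq \alpha(d_j)$, does not increase the examination of position $j$. In our instance, an increase requires $j = K$, $d_K \in S$ and $d_i \notin S$. But then $\alpha(d_i) > \alpha(d_K)$. \qed

\section{Technical Lemmas}

Let $\kl(a, b)$ be the Kullback--Leibler divergence between Bernoulli distributions with means $a$ and $b$.

\begin{lemma}
\label{lem:tools}
The following standard facts hold.
\begin{itemize}
\item[(a)] If $Z$ is binomial, then $P(|\sqrt{Z} - \sqrt{\E Z}| > \sqrt{\Lambda}) \leq 2 e^{-\Lambda}$.
\item[(b)] Take $N$ i.i.d.\ variables with absolute value at most $B$ and second moment at most $\sigma^2$. With probability at least $1 - 2 e^{-\beta}$, their average is within $\sqrt{2 \sigma^2 \beta / N} + 4 B \beta / (3 N)$ of their mean.
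\item[(c)] Any finite set $\Psi \subset \mathbb{R}^m$ has a distribution $\pi$ such that the range of $Q = \E_{\psi \sim \pi}[\psi \psi^\top]$ contains $\Psi$, and $\psi^\top Q^+ \psi \leq m$ for all $\psi \in \Psi$.
\item[(d)] Let $P_0$ and $P_1$ be the laws of the history of one algorithm in two instances, and let $Z \in [0, T]$ be a function of the history. Then $\E_1 Z \leq \E_0 Z + T \sqrt{\mathrm{KL}(P_0 \| P_1) / 2}$, where $\mathrm{KL}(P_0 \| P_1)$ is the expectation under $P_0$ of the sum of the per-step divergences. Moreover, $\kl(a, b) \leq (a - b)^2 / (b (1 - b))$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), let $Z$ have $N$ trials with mean $b$. By Chernoff's bound, the tail of $Z / N$ beyond any point $a$, on the side away from $b$, has probability at most $e^{-N \kl(a, b)}$. The divergence dominates the squared Hellinger distance, and so $\kl(a, b) \geq (\sqrt{a} - \sqrt{b})^2$. Part (b) is Bernstein's inequality. Part (c) is the Kiefer--Wolfowitz theorem, applied in the span of $\Psi$. Part (d) combines Pinsker's inequality, the chain rule, and the bound on the divergence by the $\chi^2$ distance. All of these can be found in \citet{book}.
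\end{proof}

\end{document}
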